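# Irrational Nonnegative Factorizations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative rank of a rational matrix can be larger over $\mathbb Q$ than over $\mathbb R$. This was shown by Chistikov, Kiefer, Marušić, Shirmohammadi, and Worrell with a $6\times11$ matrix, and by Shitov with a $21\times21$ matrix. We give a one-page proof with a $5\times5$ integer matrix, whose two ranks are $4$ and $5$. Both the size and the ranks are the smallest possible. We also give a short proof that the original $6\times11$ matrix has nonnegative rank $5$ over $\mathbb R$ and $6$ over $\mathbb Q$.

## 1. Introduction

A *nonnegative matrix factorization* (NMF) of a matrix $M$ is an equality $M=L\cdot R$ in which $L$ and $R$ have nonnegative entries. Its *inner dimension* is the number of columns of $L$. In 1993, Cohen and Rothblum [2] asked whether, for rational $M$, the least possible inner dimension is always attained by rational factors.

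The answer is no. Chistikov et al. [1] found a $6\times11$ matrix for which this least dimension is $5$ over the reals and $6$ over the rationals. In this paper we obtain such a separation by a counting argument and one quadratic equation.

### Discussion

The proof in [1] sorts the factorizations of the matrix into four types. Three are analyzed with nested polygons, and the fourth is excluded by a long chain of numerical bounds. The shortest earlier solution that we know is Shitov's [9, 10], which was found independently of [1]. It develops a gadget that simulates variable entries, attaches four gadgets to a $5\times5$ matrix with four unknowns, and determines when that matrix has rank $3$. The result is a $21\times21$ matrix that has an NMF of inner dimension $19$, but no rational one.

Our proof (Sections 3 and 4) needs no gadgets, polygons, or numerical estimates. We start from the circulant matrix with first row $(3,1,0,1)$. Counting its entries equal to $1$ shows that a decomposition into four nonnegative rank-one matrices must split it into rows, into columns, or into a cycle of $2\times2$ squares. The squares force the golden ratio to appear, and one extra row and column exclude the other two options. This yields examples with ranks $r$ and $r+1$ for every $r\ge4$, in every size that can accommodate them.

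The main theorem of [1] is stated for one particular matrix. Section 5, which is independent of Sections 3 and 4, proves that statement too. There, two linear forms dispose of three of the four types at once, and a comparison of coefficients settles the remaining one.

Several ingredients have earlier sources. Studying the supports of rank-one terms is a standard technique [10, 11]. Nontrivial factorizations of square nonnegative matrices are the subject of the theory of prime matrices of Richman and Schneider [7], which Picci et al. [6] pursued for circulants. Decompositions into $2\times2$ squares along a cycle are familiar for completely positive matrices; see Dickinson and Dür [3]. Adding rows or columns to remove unwanted factorizations is an idea used in [1, 4, 8]. In Section 5, the parameterization, the real factorization, and the sorting of columns by their first two entries all come from [1].

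## 2. Preliminaries

We denote the $i$th row of a matrix $M$ by $M_{i,:}$ and its $j$th column by $M_{:,j}$. Inequalities between vectors or matrices are entrywise. The *support* of a matrix is the set of positions of its nonzero entries.

### 2.1. Nonnegative Rank

Let $\mathbb F$ be $\mathbb Q$ or $\mathbb R$. The *nonnegative rank over $\mathbb F$* of a nonnegative matrix $M\in\mathbb F^{n\times m}$ is the least inner dimension of an NMF of $M$ with entries in $\mathbb F$. It lies between $\operatorname{rank}M$ and $\min\{n,m\}$. It does not change when rows or columns are repeated, or are multiplied by positive elements of $\mathbb F$.

An NMF $M=L\cdot R$ expresses $M$ as the sum of the nonnegative matrices $L_{:,k}R_{k,:}$. Each of these has rank at most one, and its support is a *rectangle*, that is, a set of the form $I\times J$.

### 2.2. Diagonal Dominance

A nonnegative square matrix $Y$ is invertible if each diagonal entry exceeds the sum of the other entries in its row. Indeed, if $v\neq0$ and $|v_i|$ is maximal, then $(Yv)_i\ne0$.

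## 3. Main Result

**Theorem 1.** *The matrix*

$$
M=\left(\begin{array}{cccc|c}
3&1&0&1&3\\
1&3&1&0&7\\
0&1&3&1&3\\
1&0&1&3&7\\ \hline
3&7&3&7&36
\end{array}\right)
$$

*has nonnegative rank $4$ over $\mathbb R$ and nonnegative rank $5$ over $\mathbb Q$.*

Let $\varphi=(\sqrt5+1)/2$ and $\psi=1/\varphi$. Since $\varphi^2+\psi^2=3$, $\varphi^4+\psi^4=7$, and $\varphi^6+\psi^6=18$, we have the NMF

$$
M=W\cdot W^\top,\qquad
W=\begin{pmatrix}
\varphi&0&0&\psi\\
\psi&\varphi&0&0\\
0&\psi&\varphi&0\\
0&0&\psi&\varphi\\
\psi^3&\varphi^3&\psi^3&\varphi^3
\end{pmatrix}. \tag{1}
$$

Write $A$ for the upper left $4\times4$ block of $M$, and read its indices modulo $4$. Thus $A_{i,i}=3$, $A_{i,i\pm1}=1$, and $A_{i,i+2}=0$. By diagonal dominance, $A$ is invertible.

### 3.1. Types of Factorizations

Let $M=L\cdot R$ be an NMF of inner dimension $4$, and let $X_k$ be the upper left $4\times4$ block of $L_{:,k}R_{k,:}$. Then

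$$A=X_1+X_2+X_3+X_4.$$

We call the $X_k$ the *terms*. The NMF has *type* 1, 2, or 3 if the supports of its four terms are, respectively,

1. the *row shapes* $\{i\}\times\{i-1,i,i+1\}$, for $i=1,\dots,4$;
2. the *column shapes* $\{i-1,i,i+1\}\times\{i\}$, for $i=1,\dots,4$;
3. the *square shapes* $\{i,i+1\}\times\{i,i+1\}$, for $i=1,\dots,4$.

Theorem 1 rests on the following proposition, which is proved in Section 4.

**Proposition 2.** *Let $M=L\cdot R$ be an NMF of inner dimension $4$.*

1. *It has type 1, 2, or 3.*
2. *It has neither type 1 nor type 2.*
3. *If it has type 3, then $L$ or $R$ has an irrational entry.*

*Proof of Theorem 1.* Both nonnegative ranks lie between $\operatorname{rank}A=4$ and $5$. Inner dimension $4$ is attained over $\mathbb R$ by (1). It is not attained over $\mathbb Q$, by Proposition 2. ∎

**Corollary 3.** *For all $r\ge4$ and $n,m\ge r+1$, some nonnegative integer $n\times m$ matrix has nonnegative rank $r$ over $\mathbb R$ and $r+1$ over $\mathbb Q$.*

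*Proof.* Form the block diagonal matrix whose blocks are $M$ and the identity matrix of order $r-4$. A rectangle contained in its support lies within one block, so the nonnegative ranks of the blocks add up over either field. Now repeat rows and columns to reach size $n\times m$. ∎

The parameters of [1] are the case $(r,n,m)=(5,6,11)$.

**Remark 4.** Kubjas, Robeva, and Sturmfels [5, Corollary 4.6] proved that the two nonnegative ranks of a rational matrix agree whenever the real one is at most $3$. If the ranks differ, they are therefore at least $4$ and $5$, and the matrix has at least five rows and five columns. So Theorem 1 is optimal in these respects.

## 4. Proof of Proposition 2

### 4.1. Supports of the Terms

We say that a term *covers* the positions in its support.

**Lemma 5.** *Any $k$ of the terms together cover at least $k$ diagonal positions.*

*Proof.* Let $Y$ be the sum of the other $4-k$ terms, and let $D$ be the set of all $i$ such that none of the $k$ chosen terms covers $(i,i)$. We have $0\le Y\le A$, and $Y_{i,i}=3$ for $i\in D$. By diagonal dominance, the submatrix of $Y$ on $D\times D$ is invertible. Hence $|D|\le\operatorname{rank}Y\le4-k$. ∎

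We now prove part 1 of the proposition. By Lemma 5, the support $I\times J$ of any term contains some position $(i,i)$. The support avoids the zeros of $A$, so $I,J\subseteq\{i-1,i,i+1\}$. Moreover, if one of $I,J$ contains $i+1$, then the other does not contain $i-1$. It follows that $I=\{i\}$, or $J=\{i\}$, or $I=J=\{i,i\pm1\}$. In each case the support is contained in a shape.

The matrix $A$ has eight entries equal to $1$, each shape contains exactly two of them, and there are four terms. Therefore *each term covers exactly two ones, and no two terms cover the same one*. A rectangle that contains both ones of a shape contains the whole shape, so the supports are four distinct shapes.

Suppose that the row shape at $i$ occurs, and consider the term that covers $(i+1,i)$. Only three shapes contain this position:

- the square $\{i,i+1\}\times\{i,i+1\}$, which would cover $(i,i+1)$ a second time;
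- the column shape at $i$, which would give two terms covering only one diagonal position, contrary to Lemma 5;
- the row shape at $i+1$.

So the row shape at $i+1$ occurs as well. Going around the cycle, we find that the NMF has type 1. Symmetrically, if a column shape occurs, it has type 2. Otherwise all four supports are squares, and it has type 3.

### 4.2. Types 1 and 2

In type 1, each term consists of a single row of $A$. The rows of $R$, restricted to the first four columns, are then positive multiples of the rows of $A$. The last row of $M=L\cdot R$ thus expresses $(3,7,3,7)$ as a nonnegative combination of the rows of $A$. This is impossible, because $A$ is invertible and

$$(3,7,3,7)=(-1,3,-1,3)\cdot A .$$

Since $M$ is symmetric, transposing an NMF of type 2 would give one of type 1. This proves part 2.

### 4.3. Type 3

The term supported on $\{i,i+1\}\times\{i,i+1\}$ has rank one, and it alone covers $(i,i+1)$ and $(i+1,i)$. On its support it therefore equals

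$$\begin{pmatrix}x_i&1\\1&1/x_i\end{pmatrix}$$

for some $x_i>0$. The diagonal of $A$ gives $x_{i+1}=3-1/x_i$ for all $i$. The function $3-1/x$ is strictly increasing for $x>0$. So if $x_1\ne x_2$, the sequence $x_1,x_2,x_3,x_4,x_1$ would be strictly monotone, which is absurd. Hence $x_1=3-1/x_1$, that is,

$$x_1=\frac{3\pm\sqrt5}{2}.$$

As $x_1$ is the product of an entry of $L$ and an entry of $R$, part 3 follows. This completes the proof of Proposition 2, and with it that of Theorem 1. ∎

## 5. The Matrix of Chistikov et al.

Consider the affine map

$$g(x,y,z)=(\,y,\ \ z,\ \ 4-2x-4y+z,\ \ 2-2x+5z,\ \ x,\ \ 8-2x-8y-7z\,)^\top$$

and the points

$$
\begin{gathered}
p_1=(\tfrac34,\tfrac18,0),\quad p_2=(\tfrac34,\tfrac12,0),\quad p_3=(\tfrac3{11},\tfrac{17}{22},0),\\
p_4=(2,0,\tfrac12),\quad p_5=(\tfrac12,0,\tfrac34),\quad p_6=(\tfrac16,0,\tfrac7{12}),\\
p_7=(\tfrac{99}{169},0,\tfrac1{40560}),\quad p_8=(\tfrac{121}{534},\tfrac{133}{150},0),\quad p_9=(\tfrac{9337}{9338},\tfrac{64}{203},0),\\
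p_{10}=(\tfrac1{42216},0,\tfrac{17209}{21108}),\quad p_{11}=(\tfrac{813}{385},0,\tfrac{997}{1848}).
\end{gathered}
$$

Let $N$ be the $6\times11$ matrix with columns $n_j=g(p_j)$. The matrix of [1] is $\frac1{22}\operatorname{diag}(20,8,1,1,8,2)\cdot N$. Scaling rows preserves both ranks, so the main theorem of that paper is the following statement.

**Theorem 6** (Chistikov et al. [1]). *The matrix $N$ has nonnegative rank $5$ over $\mathbb R$ and $6$ over $\mathbb Q$.*

Put $s=\sqrt2$ and $\omega=2-s$. We deduce the theorem from two lemmas.

**Lemma 7.** *The matrix $N$ has a real NMF of inner dimension $5$.*

**Lemma 8.** *In any NMF $N=L\cdot R$ of inner dimension $5$, all columns of $L$ are nonzero, and one of them is a multiple of $g(\omega,0,0)$.*

*Proof of Theorem 6.* An NMF of inner dimension less than $5$ could be padded with zero columns, contrary to Lemma 8. By Lemma 7, the nonnegative rank over $\mathbb R$ is therefore $5$. The fourth and fifth entries of $g(\omega,0,0)$ have ratio $\sqrt2$, so Lemma 8 also excludes rational NMFs of inner dimension $5$. As $N$ has six rows, its nonnegative rank over $\mathbb Q$ is $6$. ∎

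### 5.1. Proof of Lemma 7

We verify the factorization found in [1]. The following five points have nonnegative images under $g$:

$$
\begin{aligned}
q_1&=(\omega,0,0), & g(q_1)&=(0,\,0,\,2s,\,2s-2,\,2-s,\,4+2s)^\top,\\
q_2&=(\tfrac{3-s}7,\tfrac{11+s}{14},0), & 14\,g(q_2)&=(11+s,\,0,\,0,\,16+4s,\,6-2s,\,12-4s)^\top,\\
q_3&=(1,\tfrac{3+s}{14},0), & 14\,g(q_3)&=(3+s,\,0,\,16-4s,\,0,\,14,\,60-8s)^\top,\\
q_4&=(0,0,\tfrac{10+s}{14}), & 14\,g(q_4)&=(0,\,10+s,\,66+s,\,78+5s,\,0,\,42-7s)^\top,\\
q_5&=(\tfrac{26+7s}{17},0,\tfrac{12-2s}{17}), & 17\,g(q_5)&=(0,\,12-2s,\,28-16s,\,42-24s,\,26+7s,\,0)^\top.
\end{aligned}
$$

In the plane $z=0$, the triangle $q_1q_2q_3$ is given by

$$x-\omega\le(6-8\omega)y,\qquad (6-22\omega)y\le17(x-\omega),\qquad 14y-7\le(2+\omega)(3-4x).$$

In the plane $y=0$, the triangle $q_1q_4q_5$ is given by

$$x-\omega\le(4-2\omega)z,\qquad (2-12\omega)z\le7(x-\omega),\qquad 28z-21\le(3-2\omega)(1-2x).$$

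Substitution shows that each $p_j$ lies in the triangle of its plane. In the order listed, the six inequalities are equalities at $p_1,p_3,p_2,p_4,p_6,p_5$. In all other cases the slack exceeds $4\cdot10^{-5}$, so the approximation $\omega\approx0.5857864$ suffices for the check. Since $g$ is affine, every column of $N$ is a convex combination of $g(q_1),\dots,g(q_5)$. ∎

### 5.2. Proof of Lemma 8

The first six columns of $N$ are

$$
\begin{pmatrix}n_1&\cdots&n_6\end{pmatrix}=
\begin{pmatrix}
1/8&1/2&17/22&0&0&0\\
0&0&0&1/2&3/4&7/12\\
2&1/2&4/11&1/2&15/4&17/4\\
1/2&1/2&16/11&1/2&19/4&55/12\\
3/4&3/4&3/11&2&1/2&1/6\\
11/2&5/2&14/11&1/2&7/4&43/12
\end{pmatrix}.
$$

The triples $n_1,n_2,n_3$ and $n_4,n_5,n_6$ are each linearly independent, and $\operatorname{rank}N=4$. The linear forms

$$
F(v)=4v_1+9v_2+v_3-2v_4-2v_5,\qquad
G(v)=4v_1-9v_2+5v_3-2v_4+2v_5-2v_6
$$

vanish on the image of $g$, and hence on the column space of $N$.

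**The zero pattern of $L$.** Let $S=\{k:L_{2,k}=0\}$ and $T=\{k:L_{1,k}=0\}$. A column of $N$ with second entry $0$ can use only the columns of $L$ indexed by $S$. A column with first entry $0$ can use only those indexed by $T$. Thus $|S|,|T|\ge3$, and both $S\setminus T$ and $T\setminus S$ are nonempty.

(a) Suppose that $S\setminus T$ indexes a single column $a$, scaled so that $a_1=1$. Every column $v$ of $N$ with $v_2=0$ then satisfies $v\ge v_1a$. Taking $v=n_2$ gives $a_4\le1$. The first entry of $n_8$ exceeds $\frac12$ and its last two entries are below $\frac12$, so $a_5,a_6<1$. Hence $F(a)>0$ and $G(a)>0$.

(b) Suppose that $T\setminus S$ indexes a single column $b$, scaled so that $b_2=1$. In the same way, $n_4$ gives $b_3,b_4\le1$ and $n_5$ gives $b_5\le1$. Hence $F(b)>0$ and $G(b)<0$.

If both cases occurred, these signs would make $a$ and $b$ linearly independent modulo the column space of $N$. This would force $\operatorname{rank}L\ge6$. So one of the two differences has at least two elements.

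If $|T\setminus S|\ge2$, then $|S|=3$, and the columns indexed by $S$ form a basis of the span of $n_1,n_2,n_3$. The form $F$ vanishes on them, so (a) implies $|S\setminus T|\ge2$. The converse implication follows from (b) in the same way. We conclude that $|S|=|T|=3$ and $|S\cap T|=1$, and that $S$ and $T$ index bases of the spans of $n_1,n_2,n_3$ and of $n_4,n_5,n_6$. In particular, $L$ has no zero column.

**The common column.** The column indexed by $S\cap T$ lies in the column space of $N$ and starts with two zeros. It therefore has the form $(0,0,4t-2x,2t-2x,x,8t-2x)^\top$. It is nonnegative and nonzero, so we may rescale it to $w=g(u,0,0)$ with $0\le u\le1$.

Let $h_j\ge0$ be the coefficient of $w$ in the representation of $n_j$ given by the NMF. Then $h_jw\le n_j$. We have the identities

$$
\begin{aligned}
21w&=(52-32u)\,n_1-(64-76u)\,n_2+(33-44u)\,n_3,\\
4w&=(2+2u)\,n_4-(13-u)\,n_5+(15-3u)\,n_6 .
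\end{aligned}
$$

Expanding them in the two bases and comparing the coefficients of $w$ gives

$$21=(52-32u)\,h_1-(64-76u)\,h_2+(33-44u)\,h_3, \tag{2}$$

$$4=(2+2u)\,h_4-(13-u)\,h_5+(15-3u)\,h_6. \tag{3}$$

We first show that $u\ge\omega$. Since $\omega<\frac34$, we may assume for this purpose that $u\le\frac34$. The fourth entry of $h_1w\le n_1$ and the third entry of $h_3w\le n_3$ give $h_1\le\frac1{4(1-u)}$ and $h_3\le\frac2{11(2-u)}$. By (2),

$$21\le\frac{13-8u}{1-u}+\frac{6-8u}{2-u}=21-\frac{5(u^2-4u+2)}{(1-u)(2-u)}.$$

Thus $u^2-4u+2\le0$, and so $u\ge\omega$.

Next, the sixth entry of $h_4w\le n_4$ and the fifth entry of $h_6w\le n_6$ give $h_4\le\frac1{4(4-u)}$ and $h_6\le\frac1{6u}$. By (3),

$$4\le\frac{1+u}{2(4-u)}+\frac{5-u}{2u}=4+\frac{5(u^2-4u+2)}{u(4-u)}.$$

Thus $u^2-4u+2\ge0$, which for $u\le1$ means $u\le\omega$. Hence $w=g(\omega,0,0)$. ∎

## 6. Conclusions

Optimal nonnegative factorizations need irrational numbers already for $5\times5$ matrices of nonnegative rank $4$. Together with [5], Corollary 3 shows that the Cohen–Rothblum question has a positive answer for real nonnegative rank $r$ exactly when $r\le3$.

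Both $M$ and $N$ have ordinary rank $4$. Our arguments do not settle the question, raised in [1], of whether the two nonnegative ranks can differ for a matrix of ordinary rank $3$.
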